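\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dhat}{\widehat{d}}
\newcommand{\diam}{\operatorname{diam}}

\title{From Average Diameter to Diameter:\\ Tight Splitting Bounds for Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tosh and Dasgupta showed how to reduce the \emph{average} diameter of a version space using a sampler for a prior. We reduce the diameter itself, under a weaker splitting assumption, using the sampler and an ERM oracle. The label bound is a sum of two terms where earlier bounds had a product. We show that both terms are tight and that the sampler alone cannot give this guarantee.
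\end{abstract}

\section{Introduction}

An active learner sees many unlabeled points and pays for the labels of a few. If labels are noiseless, it can stop once all hypotheses consistent with them, the \emph{version space}, lie within distance $\epsilon$ of each other. Dasgupta~\cite{D05} bounded the cost of reaching this state through the \emph{splitting index}. Informally, the index says that a $\tau$ fraction of the data points are guaranteed to dispose of a $\rho$ fraction of any collection of far-apart pairs of hypotheses. His algorithm enumerates a cover of the hypothesis class.

The DBAL algorithm of Tosh and Dasgupta~\cite{TD17} replaces enumeration by sampling from a prior $\pi$. Write $L=\log(1/\pi(h^*))$, where $h^*$ is the target. Their main theorem, combined with their comparison of splitting indices \cite[Theorem~8 and Lemma~3]{TD17}, says that
\begin{equation}\label{eq:old}
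O\!\left(\frac{1}{\rho}\Big(L+\log\frac1\epsilon\Big)\log\frac1\epsilon\right)
\end{equation}
labels bring the \emph{average} distance in the version space below $\epsilon$. This does not bound the error for a fixed target, which may have tiny prior mass and lie far from everything else. It also asks the whole class to be splittable, whereas Dasgupta needed only a \emph{local} condition on balls around $h^*$.

We remove both limitations. For a class of VC dimension $v$ satisfying the local condition, and at constant confidence, our algorithm brings the \emph{largest} distance in the version space below $\epsilon$ with
\begin{equation}\label{eq:new}
O\!\left(\frac{L}{\rho\log(2/\rho)}+\frac{v\log(2/\rho)}{\rho}\log\frac1\epsilon\right)
\end{equation}
labels (Theorem~\ref{thm:main}). The coefficient of $L$ is smaller than in \eqref{eq:old} by a factor of $\log(1/\epsilon)\log(2/\rho)$. The algorithm runs in polynomial time given the sampler and an empirical risk minimization (ERM) oracle. A round goes as follows.
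\begin{itemize}
\item Sample hypotheses from the version space and let them vote on a pool of points. If some point has a sizable minority, query it.
\item Otherwise, use ERM to find a distribution on the pool such that all hypotheses that nearly agree with the vote under it are close to one another.
\item Query points from this distribution, and give up if the vote is wrong too often. Either the vote errs, and the version space loses most of its prior mass, or the diameter is likely to shrink by a constant factor.
\end{itemize}
Shrinking the diameter takes roughly $v/\rho$ labels, and there can be roughly $L$ abandoned attempts. The crux is a rule for giving up under which an abandoned attempt has amortized cost only $O(1/\rho)$.

If we want only a hypothesis of error $\epsilon$, the VC dimension drops out, and
\[
O\!\left(\frac{L}{\rho\log(2/\rho)}+\frac1\rho\log\frac1\epsilon\,\log\Big(L+\log\frac1\epsilon\Big)\right)
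\]
labels suffice (Theorem~\ref{thm:error}). For an arbitrary target this uses ERM restricted to a ball. For a target drawn from $\pi$ it uses only the sampler, as DBAL does.

Three lower bounds accompany these results. Neither term of \eqref{eq:new} can be improved by more than a constant factor in the worst case (Propositions~\ref{prop:first} and~\ref{prop:second}). And with the sampler alone, learning every target can take $\Omega(v/\epsilon)$ labels or $2^{\Omega(v)}$ samples, even when $\rho=1/2$ (Proposition~\ref{prop:sampler}).

\section{Related work}

One approach to general hypothesis classes queries wherever the version space disagrees \cite{CAL94}. Its label complexity, and its relation to the splitting index, are treated in \cite{H14,HY15}. It does not seek out rare informative points.

A second approach goes through \emph{specifying sets}. Moshkov~\cite{M83} and Heged\H{u}s~\cite{He95} query a set that either refutes the majority vote or identifies the target. They also save a logarithmic factor by querying the most contested points first, which is the idea behind our denominator $\log(2/\rho)$. Hanneke~\cite{H07} brought specifying sets to active learning. The closest algorithm to ours in structure is that of Yan and Zhang~\cite{YZ22} for fairness auditing, which builds on \cite{DHPZ19}. It combines an online learner with specifying sets found by ERM, and pays for an entire set on each mistake. We use a fractional specifying set, found by the reweighting method of \cite{C95,BG95}, and test it sequentially. Abandoning a trial when a random walk crosses a boundary is a standard device in sequential analysis; see for instance \cite{CK14}. Wu~\cite{W26} has shown that polynomially many ERM calls cannot reproduce the mistake bound of the majority vote, which is the part of our algorithm that uses the sampler.

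The third approach, which we continue, is splitting. In the bounds of \cite{D05,H14}, the quantity $v/\rho$ is multiplied by both $\log(1/\epsilon)$ and $\log(1/\tau)$, and Hanneke~\cite[Section~8.2]{H14} raised the latter factor as an open problem. We show that the two logarithms can be added rather than multiplied, and that $\log(1/\tau)$ cannot be deleted. Price and Zhou~\cite{PZ23} compete with the optimal learner, even under noise, but enumerate the class and assume a known data distribution. Sampling oracles are also used in \cite{KMJN21}. The direct successor of DBAL is due to Tosh and Hsu~\cite{TH20}. They obtain error $\epsilon$ for a fixed target, but draw on the order of $1/(\rho\epsilon\pi(h^*))$ hypotheses per round, assume splitting down to scale $\epsilon\pi(h^*)$, and have no stopping rule. They avoid these costs when the target is drawn from approximately the prior. Our number of oracle calls is nearly linear in $\log(1/\pi(h^*))$ for every target. Unlike them, we treat only noiseless binary labels.

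\section{Preliminaries}
\label{sec:prelim}

As in \cite{TD17}, $\HH$ is a finite class of functions $\X\to\{0,1\}$ that contains the target $h^*$, and $\D$ is a distribution on $\X$. The VC dimension of $\HH$ is at most $v\ge1$. Throughout, $\epsilon,\delta\in(0,1/4]$ and $\rho,\tau\in(0,1]$, logarithms are natural unless marked, and $C$ is a sufficiently large absolute constant. Put
\[
d(g,h)=\Pr_{x\sim\D}(g(x)\ne h(x)),\qquad B(h,r)=\{g\in\HH:d(g,h)\le r\},\qquad \diam(V)=\max_{g,h\in V}d(g,h).
\]

\subsection{The Local Splitting Index}

An \emph{edge} is a pair of hypotheses, and its length is their distance. A labeled point \emph{eliminates} an edge if at least one end disagrees with it. A point $x$ \emph{$\rho$-splits} a list of edges if each of $(x,0)$ and $(x,1)$ eliminates at least a $\rho$ fraction of the list. A set $S\subset\HH$ is \emph{$(\rho,\Delta,\tau)$-splittable} if every finite list of edges in $S$ of length greater than $\Delta$ is $\rho$-split by $x\sim\D$ with probability at least $\tau$.

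Following \cite{D05}, we say that $\HH$ has \emph{local splitting index $(\rho,\epsilon,\tau)$ at $h^*$} if
\[
B(h^*,4\Delta)\ \text{ is }(\rho,\Delta,\tau)\text{-splittable for every }\Delta\ge\epsilon.
\]
The bound \eqref{eq:old} assumes that $\HH$ itself is $(\rho,\epsilon/4,\tau)$-splittable. That implies local index $(\rho,\epsilon/4,\tau)$ at every target.

\paragraph{Remark 1:} Lists may repeat edges, as they do in \cite[Lemma~9]{TD17}. If splittability is assumed only for lists without repeats, it holds for all lists with $\tau$ halved and $\rho$ divided by $O(\log\log(16/\tau))$. The appendix has a proof.

\paragraph{Remark 2:} Theorem~8 of \cite{TD17} is stated for a prior-dependent \emph{average} splitting index, and the outer logarithm in \eqref{eq:old} comes from converting between the two indices. The appendix shows that this loss is avoidable when the whole class is splittable. In that case DBAL itself reaches average diameter $\epsilon$ with $O((L+\log(1/\epsilon))/\rho)$ labels. That argument says nothing about the local index, the diameter, or the error for a fixed target.

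\subsection{Unlabeled Data and Oracles}

We draw two samples from $\D$, once, at the start. All queries are made in a pool $U$ of $m$ points. A second sample $Z$ defines an empirical distance $\dhat$. Their sizes are
\begin{equation}\label{eq:sizes}
m=\left\lceil C\Big(\frac{v}{\rho\tau}\log^2\frac{2v}{\rho\tau}+\frac1\tau\log\frac1\delta\Big)\right\rceil,
\qquad
|Z|=\left\lceil\frac C\epsilon\Big(v\log\frac1\epsilon+\log\frac1\delta\Big)\right\rceil .
\end{equation}
The algorithm uses $\rho$ and $\tau$ nowhere else. The next lemma is a routine application of VC theory and is proved in the appendix.

\begin{lemma}\label{lem:pool}
Let $T=\lceil(80/\rho)\log m\rceil$. With probability at least $1-\delta/4$:
\begin{itemize}
\item[(a)] every list of at most $T$ edges that is $\rho$-split with probability at least $\tau$ is $\rho$-split by a point of $U$;
\item[(b)] $|\dhat(g,h)-d(g,h)|\le\frac1{32}\max\{d(g,h),\epsilon\}$ for all $g,h\in\HH$.
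\end{itemize}
\end{lemma}

Call $(U,Z)$ \emph{good} if both parts hold. For $R\ge\epsilon$ and any pair of hypotheses, (b) gives
\begin{equation}\label{eq:dist}
\dhat>\tfrac{9}{32}R\ \Rightarrow\ d>\tfrac14R,\qquad
\dhat\le\tfrac{11}{32}R\ \Rightarrow\ d\le\tfrac38R,\qquad
d\le R\ \Rightarrow\ \dhat\le\tfrac{33}{32}R .
\end{equation}

The \emph{sampler} returns a draw from $\pi|_V$, the prior conditioned on the current version space $V$. The \emph{ERM oracle} takes labeled points with nonnegative weights and returns a member of $\HH$ of least weighted error. Giving the queried points large enough weights confines its answer to $V$.

From here on we use a sharper definition of $L$:
\[
L=\log\frac{1}{\pi(\{h:h=h^*\text{ on }U\})}\ \le\ \log\frac1{\pi(h^*)},
\qquad
\Lambda=L+\log\frac1{\epsilon\delta}.
\]
We assume that $L$ is finite. Every version space we meet has $\pi(V)\ge e^{-L}$.

\section{A Local Splitting Index Algorithm}

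Let $f:U\to\{0,1\}$ be a guess at the labels of the pool. It need not agree with any hypothesis. For a distribution $q$ on $U$, write
\[
\ell_q(g)=\Pr_{x\sim q}(g(x)\ne f(x)).
\]
We first find a $q$ for which the hypotheses with small $\ell_q$ are clustered. We then test whether $\ell_q(h^*)$ is small. Both steps use a parameter $\gamma\in\{1/16,1/32,\dots\}$, which serves as a running estimate of $\rho$.

\subsection{Finding a Good Query Distribution}

\begin{quote}
\textsc{design}$(W,f,R,\gamma)$, where $W\subset\HH$.

Give each point of $U$ weight $1$. Repeat $T_\gamma=\lceil\gamma^{-1}\log m\rceil$ times:
\begin{enumerate}
\item Let $q$ be proportional to the weights, and let $c\in W$ minimize $\ell_q$.
\item Let $g\in W$ maximize $\dhat(g,c)/R-\ell_q(g)/(16\gamma)$.
\item If the maximum is at most $9/32$, return $(q,c)$.
\item Double the weight of each $x\in U$ with $c(x)\ne f(x)$ or $g(x)\neq f(x)$.
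\end{enumerate}
If nothing has been returned, fail.
\end{quote}
Steps 1 and 2 are ERM problems over $W$, since $1-\dhat(g,c)$ is the error of $g$ on $Z$ labeled by $1-c$.

\begin{lemma}\label{lem:design}
Assume local splitting index $(\rho,\epsilon/4,\tau)$ at $h^*$, and let $(U,Z)$ be good. Suppose that $h^*\in W$, $\diam(W)\le R$ and $R>\epsilon$.
\begin{itemize}
\item[(a)] If \textsc{design} returns $(q,c)$, then every $g\in W$ with $\ell_q(g)\le\gamma$ has $\dhat(g,c)\le11R/32$.
\item[(b)] If $\rho/80\le\gamma\le\rho/40$, then \textsc{design} does not fail.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) holds because $9/32+1/16=11/32$.

For (b), suppose that all $t=T_\gamma\le T$ iterations reach step 4. In each of them $\dhat(g,c)>9R/32$, so by \eqref{eq:dist} the edge $\{c,g\}$ is longer than $R/4$. Moreover $\ell_q(g)/(16\gamma)<33/32-9/32$, so $\ell_q(c)\le\ell_q(g)<12\gamma$. The total weight therefore grows by a factor of at most $1+24\gamma$ per iteration.

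These $t$ edges lie in $B(h^*,R)$. By the local index at $\Delta=R/4$ and Lemma~\ref{lem:pool}(a), some $x\in U$ $\rho$-splits them. In particular, $(x,f(x))$ eliminates at least $\rho t$ of them, and each of those doubled the weight of $x$. Hence
\[
2^{\rho t}\ \le\ m(1+24\gamma)^t\ \le\ e^{25\gamma t}.
\]
This gives $\gamma\ge\rho(\log2)/25>\rho/40$, a contradiction.
\end{proof}

\subsection{Deciding When to Give Up}

Call a queried point a \emph{miss} if its label differs from $f$.

\begin{quote}
\textsc{probe}$(q,f,\gamma,N)$.

Keep three independent streams of queries. For $t=1,\dots,N$:
\begin{enumerate}
\item In each stream, query $2/\gamma$ new independent draws from $q$.
\item If some stream now has at least $t$ misses in total, give up.
\end{enumerate}
If the procedure has not given up, it \emph{passes}.
\end{quote}
The difficult case is a miss rate near $\gamma/2$. One stream then survives $t$ steps with probability about $t^{-1/2}$, which is not summable, so a single stream could waste many labels before giving up. Three streams survive with probability about $t^{-3/2}$, which is summable. The next lemma, proved in Section~\ref{sec:proof}, covers all miss rates.

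\begin{lemma}\label{lem:probe}
Let $p=\ell_q(h^*)$ and $\alpha=\max\{0,1-2p/\gamma\}$. Let $\sigma$ be the number of steps that \textsc{probe} takes. Then
\begin{itemize}
\item[(a)] $\Pr(\text{pass})\ge\alpha^3$ and $\E\sigma\le12+4N\alpha^3$;
\item[(b)] if $p>\gamma/2$, the probability of seeing no miss is at most $e^{-3N}$;
\item[(c)] if $p>\gamma$, then $\Pr(\text{pass})\le e^{-3N/4}$.
\end{itemize}
\end{lemma}

\subsection{Active Learning Strategy}

\begin{quote}
\textsc{shrink}.

Draw $U$ and $Z$. Set $V=\HH$, $R=1$ and $\gamma=1/16$. Update $V$ after every query. In rounds $r=1,2,\dots$, as long as $R>\epsilon$:
\begin{enumerate}
\item Draw $\lceil6\gamma^{-1/2}\log(40mr^2/\delta)\rceil$ hypotheses from $\pi|_V$. Let $f$ be their majority vote on $U$.
\item If at some $x\in U$ at least a $\sqrt\gamma$ fraction of them disagree with $f$, query $x$ and end the round.
\item Run \textsc{design}$(V,f,R,\gamma)$. If it fails, halve $\gamma$ and end the round. Otherwise it returns $(q,c)$.
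\item Run \textsc{probe}$(q,f,\gamma,N)$ with $N=\lceil C\min\{v\log(1/\gamma),\log(2|\HH|)\}\rceil$.
\item Compute $\max_{g\in V}\dhat(g,c)$ by ERM. If it is at most $11R/32$, \emph{advance}: replace $R$ by $3R/4$.
\end{enumerate}
Return $V$, represented by the queried points and their labels.
\end{quote}

The analysis uses two concentration facts, both proved in the appendix. The \emph{drop} of a round is the amount by which $\log\pi(V)$ decreases during it.

\begin{lemma}\label{lem:vote}
With probability at least $1-\delta/10$, every round that ends in step 2 has drop at least $\sqrt\gamma/2$, and every round whose probe has a miss has drop at least $\frac14\log(1/\gamma)\ge\log2$.
\end{lemma}

\begin{lemma}\label{lem:mart}
Let $X_j,Y_j\in[0,M]$ be adapted to a filtration $(\mathcal F_j)$, with $\E[X_j\mid\mathcal F_{j-1}]\le\E[Y_j\mid\mathcal F_{j-1}]$. With probability at least $1-\delta/8$, for all $n$,
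\[
\sum_{j\le n}X_j\ \le\ 3\sum_{j\le n}Y_j+8M\log\frac8\delta .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Suppose that $\HH$ has local splitting index $(\rho,\epsilon/4,\tau)$ at $h^*$, and let $v_\rho=\min\{v\log(2/\rho),\log(2|\HH|)\}$. With probability at least $1-\delta$, \textsc{shrink} returns a version space $V$ with $\diam(V)\le\epsilon$, and over the whole run it uses
\begin{itemize}
\item[(a)] $O\!\left(\dfrac{L}{\rho\log(2/\rho)}+\dfrac{v_\rho}{\rho}\log\dfrac1{\epsilon\delta}\right)$ labels;
\item[(b)] the $m+|Z|$ unlabeled points of \eqref{eq:sizes};
\item[(c)] $O\!\left(\dfrac\Lambda\rho\log\dfrac{m\Lambda}\delta\right)$ calls to the sampler and the ERM oracle.
\end{itemize}
\end{theorem}
\begin{proof}
Condition on a good $(U,Z)$.

\emph{Invariants.} We always have $\diam(V)\le R$. This is true at the start, and at an advance \eqref{eq:dist} gives $V\subset B(c,3R/8)$. So the output has diameter at most $\epsilon$. There are at most $J=\lceil\log(1/\epsilon)/\log(4/3)\rceil$ advances.

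Let $\gamma_0=\rho/80$. Initially $\gamma>\gamma_0$. While this holds, Lemma~\ref{lem:design}(b) shows that $\gamma$ is halved only if it exceeds $\rho/40$. Hence $\gamma>\gamma_0$ throughout, and $N$ never exceeds its value $\bar N=O(v_\rho)$ at $\gamma_0$.

\emph{The cost of one probe.} Condition on everything before the probe. Write ``miss'' for the event that it has at least one miss, and ``adv'' for the event that the round advances. We claim that
\begin{equation}\label{eq:amort}
\E\sigma\ \le\ 32\Pr(\text{miss})+36N\Pr(\text{adv}).
\end{equation}

Suppose first that $p\le\gamma/2$. By Lemma~\ref{lem:design}(a), each $g\in V$ with $\dhat(g,c)>11R/32$ has $\ell_q(g)>\gamma$. It therefore differs from $h^*$ on a set of $q$-mass greater than $\gamma/2$. Imagine that all $6N/\gamma$ points of the probe are drawn beforehand. By the net theorem (Lemma~\ref{lem:net}), they meet all these sets except with probability $2\Pi\,2^{-3N/2}$, where $\Pi$ is the largest number of labelings that $\HH$ induces on $12N/\gamma$ points. We have $\Pi\le|\HH|$, and Sauer's lemma gives $\Pi\le(12eN/(\gamma v))^v$ when $N\ge v$. By the choice of $N$, it follows that $\Pi\le2^{N/2}$, so the exceptional probability is at most $1/N$. A probe that passes queries all of its points. Thus
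\[
\Pr(\text{pass and no advance})\le1/N\qquad\text{if }p\le\gamma/2.
\]
Since $\alpha=0$ when $p>\gamma/2$, Lemma~\ref{lem:probe}(a) now gives $\alpha^3\le\Pr(\text{adv})+1/N$ for every $p$, and then $\E\sigma\le16+4N\Pr(\text{adv})$. A probe without a miss passes. So the last display and Lemma~\ref{lem:probe}(b) also give, for every $p$,
\begin{equation}\label{eq:half}
\Pr(\text{miss or adv})\ge1/2.
\end{equation}
Hence $16\le32\Pr(\text{miss})+32\Pr(\text{adv})$, which proves \eqref{eq:amort}.

\emph{Labels.} For each probe, let
\[
X=\frac6\gamma\,\sigma,\qquad Y=\frac6\gamma\big(32\cdot\mathbf 1[\text{miss}]+36N\cdot\mathbf 1[\text{adv}]\big),
\]
and set both to zero for probes that never take place. Then $X$ is the number of labels used by the probe, and both variables are at most $408\bar N/\gamma_0$. By \eqref{eq:amort} and Lemma~\ref{lem:mart}, except with probability $\delta/8$, the probes together use at most $3\sum Y+O((v_\rho/\rho)\log(1/\delta))$ labels.

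Now suppose that the event of Lemma~\ref{lem:vote} also occurs, and put $\kappa=\gamma_0\log(1/\gamma_0)$. The drops of all rounds sum to at most $L$. Since $\gamma\log(1/\gamma)$ is increasing on $(0,1/16]$, a round with a miss has drop at least $\kappa/(4\gamma)$. Therefore
\[
\sum Y\ \le\ \frac{768L}{\kappa}+\frac{216\bar NJ}{\gamma_0}.
\]
At most $2L/\sqrt{\gamma_0}\le2L/\kappa$ rounds end in step 2, and each uses one label. Since $1/\kappa=O(1/(\rho\log(2/\rho)))$, this proves (a).

\emph{Oracle calls.} Apply Lemma~\ref{lem:mart} again, with $X=1$ and $Y=2\cdot\mathbf 1[\text{miss or adv}]$ for each probe, as \eqref{eq:half} allows. At most $2L$ probes have a miss and at most $J$ lead to an advance. So there are $O(\Lambda)$ probes, except with probability $\delta/8$. In particular, the algorithm stops after $O(\Lambda/\rho)$ rounds.

A round with a probe makes at most $2T+1$ ERM calls. The costs of the failed calls to \textsc{design} grow geometrically and total $O(T)$. This gives $O((\Lambda/\rho)\log m)$ ERM calls. The sum of $\gamma^{-1/2}$ is at most $2L/\gamma_0$ over the rounds that end in step 2, by their drops, and is $O(\Lambda/\sqrt\rho)$ over the other rounds. As $m\ge1/\rho$, the logarithm in step 1 is $O(\log(m\Lambda/\delta))$. This proves (c).

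The failure probabilities total $\delta/4+\delta/10+2\delta/8<\delta$.
\end{proof}

\paragraph{Remark 3:} For the uniform prior and constant $\delta$, part (a) never exceeds \eqref{eq:old} by more than a constant factor. For a prior that strongly favors $h^*$, its second term can exceed \eqref{eq:old}. Proposition~\ref{prop:second} shows that this is the price of a small diameter. We now avoid it by asking only for small error.

\subsection{Learning Without Eliminating}

A probe that passes is already evidence that $h^*$ is near $c$, whether or not the distant hypotheses have been eliminated. Modify \textsc{shrink} as follows.
\begin{itemize}
\item Maintain a set $A$, initially $\HH$. Run \textsc{design} on a set $W\subset A$ specified below.
\item In the $j$-th probe use $N_j=\lceil2\log(20j^2/\delta)\rceil$.
\item Advance exactly when the probe passes. On advancing, set $A=\{g:\dhat(g,c)\le11R/32\}$ and then replace $R$ by $3R/4$. At the end, output the last $c$.
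\end{itemize}

\begin{theorem}\label{thm:error}
In each of the following settings, with probability at least $1-\delta$, the modified algorithm outputs $c$ with $d(c,h^*)\le\epsilon$ using
\[
O\!\left(\frac{L}{\rho\log(2/\rho)}+\frac1\rho\log\frac1{\epsilon\delta}\,\log\frac\Lambda\delta\right)
\]
labels.
\begin{itemize}
\item[(i)] The target is arbitrary, $\HH$ has local splitting index $(\rho,\epsilon/4,\tau)$ at $h^*$, and $W=V\cap A$. Here ERM is performed over $V\cap A$, and the number of oracle calls is as in Theorem~\ref{thm:main}(c).
\item[(ii)] The target is drawn from $\pi$, $\HH$ has that local index at every hypothesis, and in round $r$ we take $W=\{h_1,\dots,h_n\}\cap A$ for $n=\lceil40T_\gamma r^2/\delta\rceil$ fresh draws from $\pi|_V$, halting if $W$ is empty. No ERM oracle is needed, and the number of draws is polynomial in $\Lambda$, $1/\rho$, $\log m$ and $1/\delta$.
\end{itemize}
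\end{theorem}
\begin{proof}
(i) Condition on a good $(U,Z)$. Call a pass \emph{false} if $\ell_q(h^*)>\gamma$. By Lemma~\ref{lem:probe}(c), a false pass ever occurs with probability at most $\sum_j\delta/(20j^2)\le\delta/10$. Until one does, Lemma~\ref{lem:design}(a) and \eqref{eq:dist} maintain $h^*\in A$ and $\diam(A)\le R$, and Lemma~\ref{lem:design}(b) maintains $\gamma>\gamma_0$. At the last advance we then have $d(c,h^*)\le3R/8\le\epsilon$.

Every probe has a miss or passes, so Lemma~\ref{lem:probe}(a) gives \eqref{eq:amort} directly. On the event of Lemma~\ref{lem:vote} there are at most $j_0=\lceil2L\rceil+J$ probes. Repeat the counting in the proof of Theorem~\ref{thm:main}, with $\bar N=N_{j_0}=O(\log(\Lambda/\delta))$, and with $X=Y=0$ for all probes that follow a false pass or have index greater than $j_0$. This gives the stated bounds. The failure probability is at most $\delta/4+2\delta/10+\delta/8$.

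(ii) The argument for (i) used nothing about $W$ except that $W\subset A$, and that $h^*\in W$ whenever $h^*\in A$. It therefore applies, for each fixed target, to an idealized run that uses $W^+=\{h_0,h_1,\dots,h_n\}\cap A$, where $h_0=h^*$. We show that, with shared randomness, the real and idealized runs coincide except with probability $\delta/10$. Ties in \textsc{design} are broken by a fixed order on $\HH$.

Given the history of the real run, $h^*$ has law $\pi|_V$, so $h_0,\dots,h_n$ are exchangeable. Call an index $i$ \emph{essential} if \textsc{design} on $W^+$ selects $h_i$ in some step 1 or 2, and $h_i$ differs from all the other $h_j$. This definition is symmetric in the indices, and at most $2T_\gamma$ of them are essential. So index $0$ is essential with probability at most $2T_\gamma/(n+1)\le\delta/(20r^2)$. If it is not, every selection from $W^+$ lies in $W$, and \textsc{design} behaves identically on the two sets. Summing over $r$ proves the claim. The bound on draws follows because there are $O(\Lambda/\rho)$ rounds.
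\end{proof}

This also improves the splitting bounds of \cite{D05,H14} for learners with unlimited computation.

\begin{corollary}\label{cor:info}
If $\HH$ has local splitting index $(\rho,\epsilon/4,\tau)$ at $h^*$, then error $\epsilon$ is achievable with probability $1-\delta$ using
\[
\tilde O\!\left(\frac1\rho\Big(v\log\frac2\tau+\log\frac1\epsilon\Big)\right)
\]
labels. Here $\tilde O$ hides factors polylogarithmic in $v$, $1/\rho$, $1/\delta$, $\log(2/\tau)$ and $\log(1/\epsilon)$.
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{thm:error}(i) conditions on $U$, so $\pi$ may depend on $U$. Let it be uniform over one representative of each labeling of $U$. Sauer's lemma gives $L\le v\log(m+1)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:probe}}
\label{sec:proof}

The survival probability of a stream is given exactly by the ballot theorem.

\begin{lemma}[Tak\'acs \cite{T67}]\label{lem:ballot}
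If $S_1,\dots,S_t$ are the partial sums of i.i.d.\ nonnegative integer random variables, then
\[
\Pr(S_i<i\text{ for all }1\le i\le t\mid S_t)=\max\{0,1-S_t/t\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Let one stream run forever, and let $S_t$ count its misses in the first $t$ steps. The increments are binomial, with mean $\mu=2p/\gamma$ and variance at most $\mu$. By Lemma~\ref{lem:ballot}, the stream survives $t$ steps with probability
\[
a_t=\E\max\{0,1-S_t/t\}.
\]
Jensen's inequality gives $a_t\ge\alpha$, so $\Pr(\text{pass})=a_N^3\ge\alpha^3$.

If $\mu\le1$, then $a_t\le\alpha+\E|S_t/t-\mu|\le\alpha+t^{-1/2}$. The same bound holds for $\mu>1$, because $a_t$ is nonincreasing in $p$ and $\alpha=0$ for all $\mu\geq1$. Hence
\[
\E\sigma\ =\ 1+\sum_{t=1}^{N-1}a_t^3\ \le\ 1+4N\alpha^3+4\sum_{t\ge1}t^{-3/2}\ \le\ 12+4N\alpha^3 .
\]
This proves (a). For (b), the probability of no miss is $(1-p)^{6N/\gamma}\le e^{-3N}$. For (c), we have $\E S_N>2N$. A Chernoff bound gives $a_N\le\Pr(S_N<N)\le e^{-N/4}$, and we take the cube.
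\end{proof}

\section{Lower Bounds}

\subsection{The First Term}

\begin{proposition}\label{prop:first}
Let $b\ge4$ be even, and let $n\ge1$ and $\lambda\ge C$ be integers. Put $k=bn\lambda$. There are a distribution and a class $\HH$ with the following properties.
\begin{itemize}
\item[(a)] The VC dimension is at most $n+1$, and $\log|\HH|=\Theta(n\lambda\log b)$.
\item[(b)] $\HH$ is $\big(\frac1{4b},\Delta,\frac1{4nb^\lambda}\big)$-splittable for every $\Delta>0$.
\item[(c)] On a uniformly random target, any learner with at most $k/2000$ labels has error at least $1/(2k)$ with probability at least $2/5$. This holds even if it knows $\HH$ and $\D$ and may query any point.
\end{itemize}
\end{proposition}

For the uniform prior, this is a lower bound of $\Omega(L/(\rho\log(2/\rho)))$, matching Theorems~\ref{thm:main} and~\ref{thm:error}. When $b^\lambda\ge n$, it can also be written as $\Omega(v\log(1/\tau)/(\rho\log(2/\rho)))$. For fixed $b$ and $n$ it grows linearly in $\lambda$, while $\log(1/\epsilon)=O(\log\lambda)$ at $\epsilon=1/(4k)$. So there is no splitting bound that is polynomial in $v$, $1/\rho$ and $\log(1/\epsilon)$ and free of $\tau$.

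\begin{proof}
Let $\mathcal G=([b]^\lambda)^n\times[k]$. The data points are $z_1,\dots,z_k$, each of mass $1/(2k)$, and the pairs $(i,u)$ with $i\in[n]$ and $u$ a nonempty string over $[b]$ of length at most $\lambda$. The pairs share the remaining mass equally, so each has mass at least $1/(4nb^\lambda)$. An element $(a,j)\in\mathcal G$ labels $(i,u)$ positive if $u$ is a prefix of $a_i$, labels $z_j$ positive, and labels all other points negative. A shattered set contains at most one $z$-point and at most one pair for each $i$.

Let $\HH$ consist of $M=\lceil b^{n\lambda/8}\rceil$ independent uniform draws from $\mathcal G$. A \emph{cell} is the subset of $\mathcal G$ consistent with some set of at most $k$ labeled points. Call it \emph{large} if its uniform measure is at least $M^{-1/2}$. We require that any two draws differ in at least $n/2$ of their strings, and that every large cell receives at least half of its expected number of draws. These requirements fail with probability at most $M^22^nb^{-n\lambda/2}$ and $(2|\X|+1)^ke^{-\sqrt M/8}$, respectively. For $\lambda\ge C$ both are below $1/2$. Fix an $\HH$ that meets them. It satisfies (a).

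For (b), take a list of edges of positive length. For some $i$, at least half of them have ends that differ in $a_i$. Call these edges active. Let $u$ be a longest string, possibly empty, such that the active edges with $a_i$ extending $u$ at both ends make up at least a quarter of the list. Then $|u|<\lambda$. For some one-symbol extension $u'$ of $u$, at least a $1/(4b)$ fraction of the list has an end whose $a_i$ extends $u'$. The label $0$ at $(i,u')$ eliminates these edges. By the maximality of $u$, the label $1$ eliminates at least a quarter of the list.

For (c), it suffices to treat a decision tree of depth $K\le k/2000$. At each leaf, the output can be right on all the $z$-points for at most one value $\hat j$ of $j$; choose $\hat j$ arbitrarily if there is none. The \emph{error cell} of the leaf consists of the $(a,j)$ that reach it and have $j\ne\hat j$. These cells are disjoint, and on them the error is at least $1/(2k)$. It is therefore enough to show that a uniform element of $\mathcal G$ lies in a large error cell with probability at least $4/5$.

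Run the tree on a uniform $a$, answering $0$ at every $z$-point. Answer the other queries by a process that discloses extra information. For each $i$, it keeps a revealed prefix of $a_i$ and a set of fewer than $b/2$ excluded values for the next symbol. To answer $(i,u)$, it guesses successive unrevealed symbols as they appear in $u$, until the answer is determined. A right guess reveals the symbol. A wrong guess excludes a value and determines the answer. Once $b/2$ values are excluded, the symbol is revealed.

There are at most $K$ wrong guesses, and each guess is right with conditional probability at most $2/b\le1/2$. So the expected number of right guesses is at most $4K/b$. At most $2K/b$ further symbols are revealed through exclusion. By Markov's inequality, with probability at least $0.9$, at most $60K/b\le0.03n\lambda$ symbols are revealed in total.

Given $a$, with probability at least $1-(K+1)/k\ge0.99$, the index $j$ is neither queried nor equal to $\hat j$. In that case the run just described is the true run, and $(a,j)$ is in an error cell. When both events hold, this cell has measure at least
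\[
b^{-0.03n\lambda}\,2^{-n-1}\ \ge\ b^{-n\lambda/16}\ \ge\ M^{-1/2}.\qedhere
\]
\end{proof}

\subsection{The Second Term}

We use the lower bound for $\epsilon$-nets of Koml\'os, Pach and Woeginger~\cite{KPW92}. For every $v_0\ge2$ and every $b$ that is large enough given $v_0$, there are a finite set system of VC dimension at most $v_0$ and a probability measure such that every set has mass at least $1/b$ and every hitting set has $\Omega(v_0b\log b)$ points. The implied constant is absolute.

\begin{proposition}\label{prop:second}
Let $v\ge3$, let $\rho$ be small enough given $v$, and let $\epsilon\le\rho^2$. There is an instance of VC dimension at most $v$, with $\pi(h^*)=1/2$ and local splitting index $(\rho,\epsilon/4,\epsilon/8)$ at $h^*$, in which any version space of diameter at most $\epsilon$ requires $\Omega\big(\frac v\rho\log\frac1\rho\log\frac1\epsilon\big)$ labels.
\end{proposition}
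\begin{proof}
Put $b=1/(16\rho)$ and $v_0=v-1$. Take $J=\lfloor\log_2(1/(2b\epsilon))\rfloor=\Omega(\log(1/\epsilon))$ disjoint copies of the set system. Scale copy $j$ to have mass $2^{-j}$, and put the remaining mass on an extra point. The hypotheses are the sets of all the copies, together with $h^*=\emptyset$. Every nonempty hypothesis is at distance at least $2\epsilon$ from $h^*$. So the queries must contain a hitting set for each copy, which gives the bound.

The members of $B(h^*,4\Delta)$ lie within the copies with $2^{-j}\le4b\Delta$, which have total mass at most $8b\Delta$. Given a list of edges in this ball that are longer than $\Delta$, let $\phi(x)$ be the fraction whose ends disagree at $x$. Then $\phi$ vanishes outside those copies, and
\[
\Delta\ <\ \E\phi\ \le\ 8b\Delta\rho+\Pr(\phi\ge\rho).
\]
Thus $\Pr(\phi\ge\rho)\ge\Delta/2$, and every point with $\phi\ge\rho$ $\rho$-splits the list.
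\end{proof}

\subsection{Sampling Alone Is Not Enough}

Tosh and Hsu~\cite{TH20} observed that draws from the current posterior can overlook a target of small mass. We show that an obstacle remains even if the prior is uniform and the learner may condition the sampler on \emph{any} labeled points it likes, true or invented. The sampler reports when no hypothesis is consistent, and the learner has no other access to $\HH$.

\begin{proposition}\label{prop:sampler}
Let $s\ge C$ be a multiple of $4$, and let $1/\epsilon\ge8$ be an integer. Consider such a learner that uses at most $s/(40\epsilon)$ labels and $2^{s/4}/20$ sampler calls. There is a $(1/2,\epsilon/4,\epsilon)$-splittable class, with VC dimension at most $s+1$ and $\log|\HH|=O(s\log(1/\epsilon))$, containing a target on which the learner has error greater than $\epsilon$ with probability at least $3/4$.
\end{proposition}

On this class, at constant confidence, \textsc{shrink} uses $O(s\log(1/\epsilon))$ labels.

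\begin{proof}
Let $\D$ be uniform on $n=8s/\epsilon$ points, and let $\HH_0$ consist of the subsets of size at most $s$. Let $h^*$ contain each point independently with probability $4\epsilon\le1/2$, and put $\HH=\HH_0\cup\{h^*\}$. Except with probability $e^{-\Omega(s)}$, we have $|h^*|\ge16s$. Every edge longer than $\epsilon/4$ joins $h^*$ to a set of size at most $s$. By Markov's inequality, for any list of such edges, at least $7/8$ of the points of $h^*$ then separate the ends of at least half of the list. These points have mass at least $\epsilon$, so $\HH$ is splittable as claimed.

Consider a reference run with labels from $h^*$ and samples from $\HH_0$. Given its history, the unqueried points still belong to $h^*$ independently with probability $4\epsilon$. Except with probability $e^{-\Omega(s)}$, this run sees at most $s/4$ distinct positive points. Its output errs on each of at least $n/2$ unqueried points independently with probability at least $4\epsilon$. So its error exceeds $\epsilon$, again except with probability $e^{-\Omega(s)}$.

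The true sampler can be coupled to differ from the reference sampler only by returning $h^*$. Consider a request, not self-contradictory, made in the reference run while at most $s/4$ positives have been seen.
\begin{itemize}
\item If it has at least $s/2$ positive points, then at least $s/4$ of them are unqueried. So $h^*$ is consistent with it with probability at most $2^{-s/4}$.
\item If it has at least $n/2$ negative points, then at least $n/4$ of them are unqueried. So that probability is at most $(1-4\epsilon)^{n/4}\le e^{-8s}$.
\item Otherwise, at least $2^{s/2}$ members of $\HH_0$ are consistent with it, and $h^*$ is returned with probability at most $2^{-s/2}$.
\end{itemize}
The two runs therefore differ with probability at most $1/20+e^{-\Omega(s)}$. Averaging over $h^*$ gives a fixed target with $|h^*|\ge16s$ on which the learner fails as stated.
\end{proof}

\section*{Appendix: Proof Details}

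We use the following Chernoff bounds for a sum $S$ of independent indicators. If $\E S\le\mu$, then $\Pr(S\ge2\mu)\le e^{-\mu/3}$. If $\E S\ge\mu$, then $\Pr(S\le\mu/2)\le e^{-\mu/8}$.

\subsection*{Remarks from Section~\ref{sec:prelim}}

\paragraph{Repeated edges.} Assume $(\rho,\Delta,\tau)$-splittability for lists without repeats. Represent a general list by weights $w_e$ that sum to $1$. Put $k=(24/\rho)\log(4/\tau)$ and $s=\lceil\log_2(k\rho)\rceil$. We show that $w$ is $\rho/(4s)$-split with probability at least $\tau/2$.

If some $w_e>\rho$, any point that splits the one-edge list $(e)$ will do. Next suppose that the edges with $w_e\in(1/k,\rho]$ have total weight at least $1/2$. They fall into $s$ classes, within each of which weights differ by a factor of at most $2$. Some class has weight at least $1/(2s)$, and any point that $\rho$-splits this class as a set $\rho/(4s)$-splits $w$.

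In the remaining case, the edges with $w_e\le1/k$ have total weight more than $1/2$. Put each of them in a set $E$ independently with probability $kw_e$. Then $|E|\ge k/4$ with probability at least $1-e^{-k/16}\ge3/4$. If $x$ does not $\rho/8$-split $w$, one of its labels eliminates fewer than $k\rho/8$ edges of $E$ in expectation. That label eliminates $k\rho/4$ or more with probability at most $e^{-k\rho/24}=\tau/4$. Hence
\[
\tfrac34\tau\ \le\ \Pr_{E,x}\big(|E|\ge k/4\text{ and $x$ $\rho$-splits }E\big)\ \le\ \Pr_x\big(\text{$x$ $\rho/8$-splits }w\big)+\tfrac14\tau .
\]
Since $s\ge2$, the claim follows.

\paragraph{Average splitting.} Splittability extends from lists to arbitrary nonnegative edge weights. To see this, approximate the weights by rationals. As $\HH$ is finite, the set of splitting points takes finitely many values, so it is constant along a subsequence, and its members split the limit.

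Now let $\HH$ be $(\rho,\epsilon,\tau)$-splittable, and suppose that $\Phi(V)=\E_{g,h\sim\pi|_V}d(g,h)>2\epsilon$. Give each ordered pair $(g,h)$ the weight $\pi|_V(g)\,\pi|_V(h)\,d(g,h)$. The total weight is $\Phi(V)$, and the pairs longer than $\epsilon$ carry more than half of it. At a point that $\rho$-splits these pairs, either label eliminates weight at least $\rho\Phi(V)/2$. In the terminology of \cite{TD17}, $\HH$ has average splitting index $(\rho/2,2\epsilon,\tau)$.

\subsection*{Proofs of Lemmas~\ref{lem:pool}, \ref{lem:vote} and~\ref{lem:mart}}

We need two standard sampling results.

\begin{lemma}[\cite{HW87,BEHW89}]\label{lem:net}
Suppose that a family of sets induces at most $\Pi$ subsets on any $2n$ points, and that $n\ge8/\eta$. The probability that $n$ i.i.d.\ points avoid some member of mass at least $\eta$ is at most $2\Pi\,2^{-\eta n/2}$.
\end{lemma}

\begin{lemma}[\cite{LLS01,HS11}]\label{lem:rel}
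There is an absolute constant $C_0$ with the following property. Take a family of VC dimension $v'$, a number $\eta\in(0,1)$, and an i.i.d.\ sample of size at least $\frac{C_0}{\eta^2\epsilon}(v'\log\frac1\epsilon+\log\frac1\delta)$. With probability at least $1-\delta$, every member, of mass $P$ say, has empirical mass within $\eta\max\{P,\epsilon\}$ of $P$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Whether $x$ $\rho$-splits a list of $t$ edges depends only on the labels that its $2t$ ends give to $x$. By Sauer's lemma, the splitting sets of lists of length at most $T$ induce at most $T(2m+1)^{2Tv}$ subsets on $2m$ points. By Lemma~\ref{lem:net}, part (a) fails with probability at most $2T(2m+1)^{2Tv}2^{-\tau m/2}$. This is at most $\delta/8$ once $\tau m$ exceeds a constant multiple of $(v/\rho)\log^2m+\log(1/\delta)$, which \eqref{eq:sizes} ensures.

The disagreement sets of pairs from $\HH$ have VC dimension $O(v)$. By Lemma~\ref{lem:rel} with $\eta=1/32$, part (b) fails with probability at most $\delta/8$.
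\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
Fix a round $r$, and condition on the past. Let $n$ be the number of voters and $\theta=\sqrt\gamma$. Consider a point of $U$ and a label for it. If the label has $\pi|_V$-mass below $\theta/2$, it receives at least a $\theta$ fraction of the votes with probability at most $e^{-n\theta/6}$. If it has mass above $2\theta$, it receives less than a $\theta$ fraction with probability at most $e^{-n\theta/4}$. By a union bound, none of these events ever occurs, except with probability $\sum_r2m\delta/(40mr^2)\le\delta/10$.

At a point queried in step 2, both labels then have mass at least $\theta/2$. So the drop is at least $-\log(1-\theta/2)\ge\theta/2$. If the round goes past step 2, every label that differs from $f$ has mass at most $2\theta$. A miss then gives a drop of at least $\log(1/(2\sqrt\gamma))$, which is at least $\frac14\log(1/\gamma)$ because $\gamma\le1/16$.
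\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
Rescale so that $M=1$, and let $u_j=(X_j-3Y_j)/8$. Then $|u_j|\le1$ and $u_j^2\le(X_j+9Y_j)/64$. Using $e^u\le1+u+u^2$,
\[
\E[e^{u_j}\mid\mathcal F_{j-1}]\ \le\ 1+\tfrac1{64}\E[9X_j-15Y_j\mid\mathcal F_{j-1}]\ \le\ 1 .
\]
Thus $\exp(\sum_{j\le n}u_j)$ is a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, it ever exceeds $8/\delta$ with probability at most $\delta/8$.
\end{proof}

\end{document}
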